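# FROM LOCAL TO GLOBAL SOLVABILITY FOR WELL-CONDITIONED GENERALIZED VARIATIONAL INEQUALITIES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Solodov's error bounds for the generalized variational inequality presuppose a solution, and in infinite dimension their hypotheses do not provide one. We study existence for Lipschitz mappings $F,g$ of a Hilbert space such that $\langle F(x)-F(y),g(x)-g(y)\rangle$ lies between $\mu\|x-y\|^2$ and $M\|x-y\|^2$, with $\mu>0$. If $M<\sqrt2\,\mu$, solvability for one convex term and one ball of perturbations implies solvability for all convex terms and all perturbations. If $M<2\mu$, it suffices that large perturbations can be solved up to a sublinear residual. No differentiability or compactness is assumed, and the Lipschitz constants are arbitrary. Both statements fail when $M/\mu$ exceeds an absolute constant. The first gives an invariance-of-domain theorem for mappings of distortion less than $2^{1/4}$. In particular, Nirenberg's problem on expansive mappings has an affirmative answer when the Lipschitz constant is less than $2^{1/4}$.

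**Key words.** Variational inequality, error bound, dual gap function, invariance of domain, expansive mapping.

**AMS subject classifications.** 47J20, 47H05, 46T20, 90C33.

## 1 Introduction

Throughout, $\mathcal H\ne\{0\}$ is a real Hilbert space, $F,g:\mathcal H\to\mathcal H$, and $f:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The generalized variational inequality GVIP$(F,g,f)$ asks for $x$ with $g(x)\in\operatorname{dom}f$ and

$$\langle F(x),y-g(x)\rangle+f(y)-f(g(x))\ge0\quad\forall\,y\in\mathcal H,\tag{1}$$

that is, $-F(x)\in\partial f(g(x))$. Solodov [17] constructed three merit functions for this problem. Each bounds the distance to a solution $\bar x$, under Lipschitz and strong monotonicity conditions relative to $\bar x$. Since $\bar x$ is unknown, the natural way to verify these conditions is to check, for all $x,y$, that

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\|g(x)-g(y)\|\le L\|x-y\|,\tag{2}$$

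$$\mu\|x-y\|^2\le\langle F(x)-F(y),g(x)-g(y)\rangle\le M\|x-y\|^2,\tag{3}$$

where $\mu>0$. The upper estimate in (3) always holds with $M=L^2$. We call $\kappa:=M/\mu$ the *condition number* of the pair. It can be much smaller than $L^2/\mu$. For example, (3) is unchanged when $F$ is replaced by $F+Sg$, with $S$ any bounded skew-adjoint operator.

An error bound certifies an approximate solution only if an exact solution exists. Call the pair $(F,g)$ *solvable* if GVIP$(F,g,f)$ has a solution for every $f$. Conditions (2) and (3) imply solvability when $g$ is the identity, by the contraction principle. They also imply it in finite dimension, by Brouwer's invariance of domain; see [15] for finite-dimensional existence theory. In general they do not. If $F=g$ is the right shift on $\ell_2$ and $f$ is the indicator function of the first unit vector, then $\kappa=1$ and there is no solution. Work on monotone pairs accordingly postulates range conditions, as in [10].

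We ask how little must be known about a pair to conclude that it is solvable. A linear operator that is bounded below is either onto or has its range in a hyperplane, so information in one small ball decides the matter. The nonlinear counterpart is a problem of Nirenberg [14]: if $T:\mathcal H\to\mathcal H$ is continuous, $\|T(x)-T(y)\|\ge\|x-y\|$, and the range of $T$ has an interior point, is $T$ onto?

Chang and Li [4] answered this affirmatively for everywhere Fréchet differentiable mappings whose derivatives have sufficiently small local oscillation. Counterexamples were given by Morel and Steinlein [13] in a Banach space, and by Ives and Preiss [8] in Hilbert space. More recently, a bi-Lipschitz homeomorphism between the Hilbert ball and sphere was proposed by Hamad, as reported in [3]. By [7], this amounts to a bi-Lipschitz mapping of Hilbert space onto a half-space.

We show that the linear picture survives for all pairs whose condition number is below an absolute constant. Under (2) and (3), our results are as follows.

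* If $\kappa<\sqrt2$, either the pair is solvable or, for every $f$, the solvable perturbations form a uniformly porous set (Theorems 4 and 5). Solvability is then preserved by deformations, within fixed bounds (2) and (3), that are continuous merely in the supremum norm on one ball (Corollary 6). The case $F=g$ answers Nirenberg's question affirmatively for Lipschitz constants less than $2^{1/4}$ (Corollary 7).
* If $\kappa<2$, the pair is solvable as soon as large perturbations can be solved up to a sublinear residual. For instance, $g(x)-x=o(\|x\|)$ at infinity is enough (Theorem 8).
* Some bound on $\kappa$ is necessary in both statements. In every infinite-dimensional $\mathcal H$ and for every $f$, there is a problem without solution in which $F$ and $g$ are translations outside the unit ball and $\kappa$ is an absolute constant (Theorem 10).

We do not claim that $\sqrt2$ and $2$ are the exact thresholds.

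To our knowledge, the positive results are new even for $F=g$ and $\kappa$ arbitrarily close to one. They are not consequences of approximation by isometries: Matoušková [11] showed that mappings of Euclidean balls with distortion close to one can be far from every isometry. In John's theory of quasi-isometric mappings [9], openness is a hypothesis, whereas here it is the conclusion. Asymptotic surjectivity conditions appear in [16], for mappings that preserve distances up to an additive error.

Our main tool is a number formed from the dual gap function of the pair, at a given point and scale. We prove that there is a value which this number never takes, and then argue by connectedness.

We write $B(c,r)$ for a closed ball and $\operatorname{conv}E$ for a convex hull. Two standard results will be used. *Kirszbraun's theorem* [2] states that a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. *Ekeland's principle* [5] concerns a real lower semicontinuous function $\phi$, bounded below on a complete metric space. For any $x_0$ and $\varepsilon>0$, it provides $x_*$ with

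$$\phi(x_*)+\varepsilon d(x_*,x_0)\le\phi(x_0),\qquad\phi(x)\ge\phi(x_*)-\varepsilon d(x,x_*)\quad\forall\,x.$$

## 2 Natural residual

For $\alpha>0$, let $p_f^\alpha=(I+\alpha\partial f)^{-1}$ be the proximal map. The natural residual of [17] is

$$R_\alpha(x):=g(x)-p_f^\alpha(g(x)-\alpha F(x)).$$

Directly from the definition,

$$R_\alpha(x)=v\quad\Longleftrightarrow\quad v/\alpha-F(x)\in\partial f(g(x)-v).\tag{4}$$

Hence the range of $R_\alpha$ consists of those $v$ for which the perturbed problem

$$\mathrm P(v):=\mathrm{GVIP}(F-v/\alpha,\ g-v,\ f)$$

has a solution. The natural residual of $\mathrm P(v)$ is $R_\alpha-v$. Note that $R_\alpha=\alpha F$ when $f=0$, and $R_\alpha=g$ when $f$ is the indicator function of $\{0\}$.

We first remove $f$ from the question, using Minty's change of variables [12]. Put

$$T:=\tfrac12(g+F),\qquad D:=\tfrac12(g-F).$$

The middle term of (3) equals $\|T(x)-T(y)\|^2-\|D(x)-D(y)\|^2$. Therefore

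$$\sqrt\mu\,\|x-y\|\le\|T(x)-T(y)\|\le L\|x-y\|,$$

and $T(\mathcal H)$ is closed. Moreover, the mapping $T(x)\mapsto D(x)$ has Lipschitz constant at most $\sqrt{1-\mu/L^2}$. Kirszbraun's theorem gives $K:\mathcal H\to\mathcal H$ with

$$D=K\circ T,\qquad\|K(y)-K(y')\|^2\le(1-\mu/L^2)\|y-y'\|^2.\tag{5}$$

**Theorem 1** *Suppose that (2) and (3) hold. For every $f$ and $\alpha>0$, we have $R_\alpha=\Theta\circ T$, where $\Theta$ is a bijection of $\mathcal H$, and $\Theta$, $\Theta^{-1}$ are Lipschitz with constants depending only on $L,\mu,\alpha$.*

*The pair $(F,g)$ is solvable if, and only if, $T$ is onto. In that case every problem $\mathrm P(v)$ has a unique solution $\bar x$, and*

$$\|x-\bar x\|\le\frac L\mu\Big(1+\frac1\alpha\Big)\|R_\alpha(x)-v\|\quad\forall\,x\in\mathcal H.\tag{6}$$

**Proof.** Let $\Delta$ denote the difference of values at two points $x,y$. By (4) and the monotonicity of $\partial f$,

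$$\langle\Delta R_\alpha/\alpha-\Delta F,\ \Delta g-\Delta R_\alpha\rangle\ge0.$$

Thus $\langle\Delta F,\Delta g\rangle\le\langle\Delta R_\alpha,\Delta F+\Delta g/\alpha\rangle$. This gives the two-point form of [17, Theorem 2]:

$$\mu\|x-y\|\le L(1+1/\alpha)\|R_\alpha(x)-R_\alpha(y)\|.\tag{7}$$

Let $\hat F=I-K$ and $\hat g=I+K$, and let $\Theta$ be the natural residual of GVIP$(\hat F,\hat g,f)$. Since $F=\hat F\circ T$ and $g=\hat g\circ T$, we have $R_\alpha=\Theta\circ T$. The new pair satisfies (2) with constant $2$, and the lower estimate in (3) with constant $\mu/L^2$. So $\Theta$ is Lipschitz, and by (7) it has a Lipschitz inverse on its range.

As $K$ is a contraction, $\hat g$ is a bi-Lipschitz bijection, and $G:=\hat F\circ\hat g^{-1}$ is Lipschitz and strongly monotone. With $z=\hat g(y)-v$, the equation $\Theta(y)=v$ becomes

$$0\in G(z+v)-v/\alpha+\partial f(z).$$

This inclusion has a solution, because $z\mapsto p_f^\beta\big(z-\beta(G(z+v)-v/\alpha)\big)$ is a contraction for small $\beta>0$. Hence $\Theta$ is onto.

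If $T$ is onto, so is every $R_\alpha$, and (7) gives uniqueness and (6). Conversely, let the pair be solvable. Taking for $f$ the indicator functions of points, we see that $g$ is onto. Then so is $T=\hat g^{-1}\circ g$. ∎

## 3 Dual-gap function

In this section, $\Omega$ is either $\mathcal H$ or an open ball. The mappings $F,g$ need only be defined on $\Omega$ and satisfy (2) and (3) there. Dividing them by $\sqrt\mu$, we assume that $\mu=1$. Then $L\ge1$ and $M=\kappa$. Put $k:=\kappa-1$.

Give $\mathcal K:=\mathcal H\times\mathcal H$ its usual Hilbert norm. For $u=(u_+,u_-)$ and $v=(v_+,v_-)$, define

$$[u,v]:=\langle u_+,v_+\rangle-\langle u_-,v_-\rangle,\qquad q(u):=[u,u].$$

We have $|[u,v]|\le\|u\|\|v\|$, and every linear functional of norm one on $\mathcal K$ has the form $[h,\cdot]$ with $\|h\|=1$. For $Z:=(T,D)$, our hypotheses give

$$\|Z(x)-Z(y)\|\le L\|x-y\|,\qquad\|x-y\|^2\le q(Z(x)-Z(y))\le\kappa\|x-y\|^2.\tag{8}$$

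Define

$$\delta(w):=\inf_{x\in\Omega}q(w-Z(x)),\qquad w\in\mathcal K.\tag{9}$$

If $w=\frac12(a+b,a-b)$, then $-\delta(w)=\sup_x\langle F(x)-b,a-g(x)\rangle$. For $g=I$, this is the dual gap function of the mapping $F-b$ at the point $a$. In general it differs by the term $\langle a,b\rangle$ from the Fitzpatrick function [6] of the monotone set $\{(g(x),F(x)):x\in\Omega\}$.

We shall use the variance identities familiar from the proof of Kirszbraun's theorem. Given finitely many $x_i\in\Omega$ and weights $\beta_i\ge0$ with sum one, put

$$\bar x=\sum\beta_ix_i,\qquad\bar z=\sum\beta_iZ(x_i),$$

$$W=\tfrac12\sum\beta_i\beta_j\|x_i-x_j\|^2,\qquad V=\tfrac12\sum\beta_i\beta_j\,q(Z(x_i)-Z(x_j)).$$

Then, for all $x\in\mathcal H$ and $z\in\mathcal K$,

$$\sum\beta_i\|x-x_i\|^2=\|x-\bar x\|^2+W,\qquad\sum\beta_i\,q(z-Z(x_i))=q(z-\bar z)+V,\qquad W\le V.\tag{10}$$

We now localize $\delta$. For $c\in\Omega$ and $r>0$, let

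$$e_{c,r}(x):=\frac{2r\,(Z(x)-Z(c))}{r^2+q(Z(x)-Z(c))},\qquad\sigma_{c,r}(u):=\sup_{x\in\Omega}\,[u,e_{c,r}(x)],$$

$$\nu(c,r):=\sup\{q(u):\sigma_{c,r}(u)\le1\}\in[0,+\infty].$$

The constraint $\sigma_{c,r}(u)\le1$ says exactly that $\delta(Z(c)+ru)\ge r^2(q(u)-1)$. Thus values of $\nu$ above one detect points where the dual gap is negative, which cannot happen if $T$ is onto.

By (8),

$$\|e_{c,r}(x)\|\le\frac{2rL\|x-c\|}{r^2+\|x-c\|^2}\le L.\tag{11}$$

Since $e_{c,r}(c)=0$, the function $\sigma_{c,r}$ is sublinear with $0\le\sigma_{c,r}(u)\le L\|u\|$. By homogeneity, for any finite $t\ge0$,

$$\nu(c,r)\le t\quad\Longleftrightarrow\quad q(u)\le t\,\sigma_{c,r}(u)^2\quad\forall\,u\in\mathcal K.\tag{12}$$

For the rest of this section, suppose that $\kappa<\sqrt2$. Increasing $M$ if necessary, assume also that $\kappa\ge7/5$. Set

$$m:=\frac12+\frac1{2\kappa k},\qquad\text{so that}\qquad\frac43<m<\frac75.\tag{13}$$

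Call $(c,r)$ *admissible* if $B(c,8r)\subset\Omega$. The next lemma is the central step of the paper.

**Lemma 2** *If $(c,r)$ is admissible, then $\nu(c,r)\ne m$.*

**Proof.** Replacing $Z$ by $x\mapsto(Z(c+rx)-Z(c))/r$, we may assume that $c=0$, $r=1$ and $Z(0)=0$. We drop the subscripts and write $E=e(\Omega)$. Suppose that $\nu=m$, and take $u_n$ with $\sigma(u_n)\le1$ and $q(u_n)\to m$.

We first show that $d_n:=\operatorname{dist}(u_n/m,\operatorname{conv}E)$ tends to zero. If $d_n>0$, separation gives a unit vector $h$ with $[h,u_n]\ge m(\sigma(h)+d_n)$. By (12), for every $s>0$,

$$q(u_n)+2sm(\sigma(h)+d_n)-s^2\le q(u_n+sh)\le m(1+s\sigma(h))^2.$$

Hence $2smd_n\le m-q(u_n)+s^2(1+mL^2)$. Letting $n\to\infty$ and then $s\to0$, we obtain $d_n\to0$. Since $E$ is bounded, there are therefore vectors $v_n$ with

$$v_n\in m\operatorname{conv}E,\qquad q(v_n)\to m,\qquad\limsup\sigma(v_n)\le1.\tag{14}$$

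Consider any $v=m\sum\gamma_ie(x_i)\in m\operatorname{conv}E$ with $q(v)\ge m-1/4$. Choose weights $\beta_i$, with sum one, proportional to $\gamma_i/(1+q(Z(x_i)))$. In the notation of (10),

$$v=\lambda\bar z,\qquad\text{where}\quad\lambda=\frac{2m}{1+A},\quad A=\sum\beta_i\,q(Z(x_i)).$$

From (8) and (10),

$$\|\bar x\|^2+W\le A\le\kappa(\|\bar x\|^2+W),\qquad W\le A-q(\bar z).\tag{15}$$

In particular, $m-1/4\le q(v)\le\lambda^2A=\lambda(2m-\lambda)$. It follows that

$$1/2\le\lambda\le2m,\qquad\|\bar x\|^2\le A\le4m-1<5.$$

For $x\in\Omega$, put $\Phi(x):=2[v,Z(x)]-q(Z(x))$. Polarization gives

$$2[\bar z,Z(x)]=A+q(Z(x))-\sum\beta_i\,q(Z(x)-Z(x_i)).$$

Using (8) and (10), we obtain

$$\Phi(x)\ge(\lambda-1)\,q(Z(x))+\lambda A-\lambda\kappa\big(\|x-\bar x\|^2+W\big).\tag{16}$$

We evaluate this at a suitable multiple of $\bar x$.

*Case $\lambda\ge1$.* Take $x=s\bar x$, where $s=\lambda\kappa/(1+\lambda k)$. Since $s<\kappa/k\le7/2$, we have $\|x\|<8$, so $x\in\Omega$. Using $q(Z(x))\ge\|x\|^2$ in (16), and then (15), we get

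$$\begin{aligned}
\Phi(x)&\ge\frac{\lambda(\lambda-1)}{1+\lambda k}\,\kappa\|\bar x\|^2+\lambda(A-\kappa W)\\
&\ge\frac{\lambda^2\kappa}{1+\lambda k}\,(A-\kappa W)\\
&\ge\frac{\lambda^2\kappa}{1+\lambda k}\,(\kappa q(\bar z)-kA)
=\frac{\kappa^2q(v)-\kappa k\lambda(2m-\lambda)}{1+\lambda k}.
\end{aligned}$$

By the choice of $m$ in (13),

$$\kappa^2m-\kappa k\lambda(2m-\lambda)-(1+\lambda k)=\kappa k\Big(\lambda-\frac\kappa{2k}\Big)^2+\frac{(2-\kappa)(2-\kappa^2)}{4k}.$$

Consequently,

$$(1+\lambda k)(\Phi(x)-1)\ge\frac{(2-\kappa)(2-\kappa^2)}{4k}-\kappa^2(m-q(v)).\tag{17}$$

*Case $1/2\le\lambda<1$.* Take $x=\lambda\bar x$, so that again $\|x\|<8$. By (15),

$$(1-\lambda)\|\bar x\|^2+W=(1-\lambda)(\|\bar x\|^2+W)+\lambda W\le A-\lambda q(\bar z).$$

Using $q(Z(x))\le\kappa\|x\|^2$ in (16), we get

$$\Phi(x)\ge\lambda A-\lambda\kappa\big((1-\lambda)\|\bar x\|^2+W\big)\ge\kappa q(v)-k(2m-\lambda).$$

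Since $\lambda\ge1/2$, this and (13) give

$$\Phi(x)-1\ge\frac{2-\kappa^2}{2\kappa k}-\kappa(m-q(v)).\tag{18}$$

The constant terms in (17) and (18) are positive, because $\kappa^2<2$. Also, $1+\lambda k<3$. Hence there is $\varepsilon>0$ such that, for $v=v_n$ and all large $n$, some $x$ with $\|x\|<8$ satisfies $\Phi(x)\ge1+\varepsilon$. For this $x$,

$$\sigma(v_n)\ge[v_n,e(x)]=1+\frac{\Phi(x)-1}{1+q(Z(x))}\ge1+\frac\varepsilon{1+64\kappa},$$

which contradicts (14). ∎

**Lemma 3** *Either $\nu(c,r)<m$ for all admissible $(c,r)$, or $\nu(c,r)>m$ for all admissible $(c,r)$.*

**Proof.** The admissible pairs form a convex set. By Lemma 2, it suffices to show that its subset $\{\nu>m\}$ is relatively open and closed.

Let $(c_n,r_n)\to(c,r)$, all pairs being admissible. Then $e_{c_n,r_n}\to e_{c,r}$ uniformly on $\Omega$. Indeed, the convergence is uniform on bounded sets, and by (11) all these functions are uniformly small for large $\|x\|$. Thus $\sigma_n:=\sigma_{c_n,r_n}$ converges to $\sigma:=\sigma_{c,r}$ uniformly on the unit sphere of $\mathcal K$. Openness now follows from (12).

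To prove closedness, suppose that $\nu(c_n,r_n)>m$ for all $n$, while $t:=\nu(c,r)<m$. By (12), there are unit vectors $u_n$ with

$$m\,\sigma_n(u_n)^2<q(u_n)\le t\,\sigma(u_n)^2.$$

This forces $\sigma(u_n)\to0$. Let $u_n^*$ be obtained from $u_n$ by changing the sign of the second component. For $s>0$,

$$2s\le(1+s^2)q(u_n)+2s=q(u_n+su_n^*)\le t(\sigma(u_n)+sL)^2.$$

In the limit, $2s\le ts^2L^2$, which is false for small $s$. ∎

## 4 Local solvability

We now translate the two cases of Lemma 3 into properties of the range of $T=(F+g)/2$.

**Theorem 4** *Let $\Omega$ be $\mathcal H$ or an open ball, and suppose that (2) and (3) hold on $\Omega$ with $M<\sqrt2\,\mu$. Put $\theta=\mu/(50L^2)$, or $\theta=1/2$ if $F=g$. Then exactly one of the following holds.*

*(a) The mapping $T:\Omega\to\mathcal H$ is open. If $\Omega=\mathcal H$, it is onto.*

*(b) For every $c\in\Omega$ and every sufficiently small $\rho>0$, there is $y\in\mathcal H$ with*

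$$\|y-T(c)\|\le\rho,\qquad\operatorname{dist}(y,T(\Omega))\ge\theta\rho.$$

*If $\Omega=\mathcal H$, this holds for all $\rho>0$. In particular, $T(\Omega)$ is nowhere dense.*

**Proof.** The two assertions exclude each other. We use the normalizations of Section 3.

Suppose first that $\nu<m$ at all admissible pairs. Let $(c,r)$ be admissible and let $h\in\mathcal H$ be a unit vector. By (12), $\sigma_{c,r}((h,0))>m^{-1/2}$. So there is $x\in\Omega$ with

$$2r\langle h,T(x)-T(c)\rangle>m^{-1/2}(r^2+\|x-c\|^2).$$

It follows that

$$0<\|x-c\|<2\sqrt m\,Lr,\qquad\langle h,T(x)-T(c)\rangle>m^{-1/2}\|x-c\|.\tag{19}$$

We conclude by the usual slope argument for error bounds (cf. [1]). Let $B(x_0,\rho)\subset\Omega$ and $\|y-T(x_0)\|<\rho/2$. Apply Ekeland's principle to $\phi=\|T(\cdot)-y\|$ on $B(x_0,\rho)$, with $\varepsilon=1/2$. We obtain an interior point $c$ of this ball such that

$$\phi(x)\ge\phi(c)-\tfrac12\|x-c\|\quad\forall\,x\in B(x_0,\rho).$$

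If $T(c)\ne y$, use (19) with $h=(y-T(c))/\|y-T(c)\|$ and $r\to0$. This gives points $x\to c$, $x\ne c$, for which

$$\phi(x)\le\phi(c)-m^{-1/2}\|x-c\|+O(\|x-c\|^2).$$

As $m^{-1/2}>1/2$, we have a contradiction. Hence $y\in T(B(x_0,\rho))$, which proves (a).

Suppose next that $\nu>m$ at all admissible pairs. Fix such a pair $(c,r)$, and take $u$ with

$$q(u)>m\,\sigma_{c,r}(u)^2.\tag{20}$$

Since $q(u)>0$, we can scale $u$ so that $\|u_+\|=1$, and then $\|u\|\le\sqrt2$. Let $K$ be as in (5), with $D=K\circ T$ on $\Omega$, and put

$$\zeta(s):=\big(su_+,\ K(T(c)+su_+)-K(T(c))\big).$$

Then $s^2/L^2\le q(\zeta(s))\le s^2$. Choose $s\in[r,Lr]$ such that $\zeta:=\zeta(s)$ satisfies $q(\zeta)=r^2$. The first component of $\zeta-su$ vanishes, so $q(\zeta-su)\le0$. In other words, $2s[u,\zeta]\ge r^2+s^2q(u)$. Therefore

$$[u,\zeta]\ge r\sqrt{q(u)},\qquad[u,\zeta]\ge\frac r{2L}.$$

Let $y=T(c)+su_+$, and suppose that $\|T(x)-y\|\le r/(50L)$ for some $x\in\Omega$. Then $z:=Z(x)-Z(c)$ satisfies $\|z-\zeta\|\le\sqrt2\,r/(50L)$. Using $\|\zeta\|\le\sqrt2\,Lr$, we find

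$$[u,z]\ge[u,\zeta]-\frac r{25L}\ge0.92\,r\sqrt{q(u)},\qquad q(z)\le1.081\,r^2.$$

Thus $\sigma_{c,r}(u)\ge2r[u,z]/(r^2+q(z))\ge0.88\sqrt{q(u)}$. Since $m>4/3$, this contradicts (20). We have proved (b), with $\rho=Lr$ and $\theta=1/(50L^2)$.

Finally, let $F=g$, so that $D=0$. Scale the vector $u$ in (20) so that $\|u_+\|^2=m$. Then $\sigma_{c,r}(u)<1$, and $y=T(c)+ru_+$ satisfies, for all $x\in\Omega$,

$$\|y-T(x)\|^2=mr^2-2r\langle u_+,T(x)-T(c)\rangle+\|T(x)-T(c)\|^2\ge(m-1)r^2>\frac{mr^2}4.$$

This is (b) with $\rho=\sqrt m\,r$ and $\theta=1/2$. ∎

Our main existence result follows. Its condition (c) asks only for approximate solutions, with a fixed relative accuracy, for perturbations in one ball.

**Theorem 5** *Suppose that (2) and (3) hold on $\mathcal H$ with $M<\sqrt2\,\mu$. Fix any $f$ and $\alpha>0$. There is $\theta_\alpha>0$, depending only on $L,\mu,\alpha$, such that the following are equivalent.*

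*(a) The pair $(F,g)$ is solvable.*

*(b) The set of $v$ for which $\mathrm P(v)$ has a solution is dense in some open ball.*

*(c) For some $c\in\mathcal H$ and $\rho>0$,*

$$\inf_x\|R_\alpha(x)-v\|<\theta_\alpha\rho\quad\forall\,v\in B(R_\alpha(c),\rho).$$

*These conditions hold if one of $F$, $g$, $R_\alpha$ has a surjective Fréchet derivative at a single point. They imply existence, uniqueness and the error bound (6) for every convex term and every perturbation.*

**Proof.** By Theorem 1, (a) implies (b), and (b) clearly implies (c).

Let $\Lambda$ bound the Lipschitz constants of $\Theta$ and $\Theta^{-1}$, and put $\theta_\alpha=\theta/\Lambda^2$. If (a) fails, then $T$ is not onto. Given $c$ and $\rho$, Theorem 4 provides $y\in B(T(c),\rho/\Lambda)$ at distance at least $\theta\rho/\Lambda$ from $T(\mathcal H)$. The point $v=\Theta(y)$ violates (c).

If $R_\alpha$ has a surjective derivative at $c$, the linear open mapping theorem gives

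$$\inf_x\|R_\alpha(x)-v\|=o(\|v-R_\alpha(c)\|)\quad\text{as }v\to R_\alpha(c),$$

so (c) holds. This covers $F$ and $g$ as well, since both are natural residuals for particular choices of $f$ and $\alpha$, and (a) does not depend on that choice. The last assertion is part of Theorem 1. ∎

The classical method of continuity requires a family that is continuous in the Lipschitz seminorm. Below our threshold, uniform continuity on one ball is enough.

**Corollary 6** *Let the pairs $(F_t,g_t)$, $t\in[0,1]$, satisfy (2) and (3) on $\mathcal H$ with common constants and $M<\sqrt2\,\mu$. Suppose that $t\mapsto F_t+g_t$ is continuous in the supremum norm on some ball $B(c,r)$, $r>0$. If one of the pairs is solvable, then all of them are.*

**Proof.** Put $\rho=\sqrt\mu\,r/2$. Suppose that $T_t$ is onto and that $\|T_s-T_t\|<\theta\rho$ on $B(c,r)$, where $\theta=\mu/(50L^2)$. Every $y\in B(T_s(c),\rho)$ lies within $2\rho$ of $T_t(c)$, so $y=T_t(x)$ for some $x\in B(c,r)$. Hence $\operatorname{dist}(y,T_s(\mathcal H))<\theta\rho$, and $T_s$ is onto by Theorem 4. Since $s$ and $t$ can be interchanged, solvability is locally constant on $[0,1]$. ∎

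We record separately the case of a single mapping. Say that $T$ has *distortion less than $d$* on a set if $a\|x-y\|\le\|T(x)-T(y)\|\le b\|x-y\|$ there, for some $a>0$ and $b<da$.

**Corollary 7** *(a) Let $T:\mathcal H\to\mathcal H$ have distortion less than $2^{1/4}$. Suppose that, for some $c$ and $\rho>0$, every point of $B(T(c),\rho)$ is at distance less than $\rho/2$ from $T(\mathcal H)$. Then $T$ is onto. In particular, $T$ is onto if its range has an interior point.*

*(b) Let $\mathcal O\subset\mathcal H$ be open and connected, and let $T:\mathcal O\to\mathcal H$ have distortion less than $2^{1/4}$ on a neighbourhood of each point. Then either $T$ is open, or every point has a neighbourhood with nowhere dense image. If $\mathcal H$ is separable and $T(\mathcal O)$ has an interior point, then $T$ is open.*

**Proof.** Part (a) is Theorem 4 with $F=g=T$.

For (b), cover $\mathcal O$ by open balls to which Theorem 4 applies. Two intersecting balls must satisfy the same alternative, since the image of their intersection cannot be both open and nowhere dense. By connectedness, all the balls satisfy the same alternative. In the separable case, take a countable subcover and apply Baire's theorem. ∎

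## 5 Asymptotic solvability

Information at large scales can be used for a wider range of condition numbers. Here we work directly with the function $\delta$.

**Theorem 8** *Suppose that (2) and (3) hold on $\mathcal H$ with $M<2\mu$, and put $\eta=(2-\kappa)\sqrt\mu/(6L)$. If $y_0\notin T(\mathcal H)$, then*

$$\sup_{y\in B(y_0,\rho)}\operatorname{dist}(y,T(\mathcal H))\ge\eta\rho\quad\forall\,\rho>0.\tag{21}$$

*Consequently, the pair $(F,g)$ is solvable if, for some $f$ and $\alpha>0$,*

$$\inf_x\|R_\alpha(x)-v\|=o(\|v\|)\quad\text{as }\|v\|\to\infty.\tag{22}$$

*This is the case, in particular, if $g(x)-x=o(\|x\|)$ as $\|x\|\to\infty$.*

**Proof.** Normalize $\mu=1$, and use (8)–(10) with $\Omega=\mathcal H$. Then $0\le k<1$ and $\eta=(1-k)/(6L)\le1/6$.

We claim that $\sqrt\delta$ increases at rate at least $\eta$, in some direction, at every $w$ with $d:=\delta(w)>0$. Let

$$X:=\{x:q(w-Z(x))\le(1+\eta^2)d\}.$$

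Take a convex combination $\bar z=\sum\beta_iZ(x_i)$ with $x_i\in X$, and suppose that $\|w-\bar z\|\le\eta\sqrt d$. By (10) with $z=w$, we have $V\le(1+2\eta^2)d$. By (8) and (10) with $z=Z(\bar x)$,

$$q(Z(\bar x)-\bar z)\le\kappa W-V\le kV,\qquad\|Z(\bar x)-\bar z\|\le L\sqrt W\le L\sqrt V.$$

Therefore

$$q(w-Z(\bar x))\le\Big(\eta^2+2L\eta\sqrt{1+2\eta^2}+k(1+2\eta^2)\Big)d\le(k+3L\eta)d<d,$$

contrary to the definition of $d$. Thus $\operatorname{dist}(w,\operatorname{conv}Z(X))\ge\eta\sqrt d$.

By separation, there is a unit vector $h$ with $[h,w-Z(x)]\ge\eta\sqrt d$ for all $x\in X$. For such $x$ and $s>0$,

$$q(w+sh-Z(x))\ge d+2s\eta\sqrt d-s^2.\tag{23}$$

The function $q(w-Z(\cdot))$ is at least $d$ and grows quadratically. Hence $\|w-Z(x)\|\le Cq(w-Z(x))$ for some $C$ and all $x$. For $x\notin X$ and $s<1/(2C)$, this gives

$$q(w+sh-Z(x))\ge(1-2sC)(1+\eta^2)d-s^2.$$

So (23) holds for all $x$ once $s$ is small. Taking the infimum over $x$ proves the claim.

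Put $\psi=\sqrt{\max\{\delta,0\}}$. This function is upper semicontinuous, and $\psi(w)\le\operatorname{dist}(w_+,T(\mathcal H))$. By (5), the point $w_0=(y_0,K(y_0))$ satisfies

$$\psi(w_0)\ge\operatorname{dist}(y_0,T(\mathcal H))/L>0.$$

If (21) fails, then $\psi<\eta'\rho$ on $B(w_0,\rho)$ for some $\eta'\in(0,\eta)$. Apply Ekeland's principle to $-\psi$ on this ball, starting from $w_0$, with $\varepsilon=\eta'$. It yields an interior point $w$ with $\psi(w)>0$ and $\psi(w')\le\psi(w)+\eta'\|w'-w\|$ for all nearby $w'$. This contradicts the claim, and (21) follows.

By Theorem 1, condition (22) implies that $\operatorname{dist}(y,T(\mathcal H))=o(\|y\|)$, which is incompatible with (21). Hence $T$ is onto. For the last assertion, let $f$ be the indicator function of $\{0\}$, so that $R_\alpha=g$, and take $x=v$ in (22). ∎

## 6 Unsolvable problems

It remains to show that the condition number cannot be left unrestricted. For Theorem 5, this would also follow from the half-space homeomorphism mentioned in the Introduction. We give an independent construction which is the identity outside a ball, and so applies to Corollary 6 and Theorem 8 as well. It uses the familiar device of cutting off the tail of a vector. The removed tail is then stored in a single direction inside the space it has vacated.

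**Lemma 9** *If $\mathcal H$ is infinite-dimensional, there is a bi-Lipschitz mapping $N:\mathcal H\to\mathcal H$, with absolute constants, such that $N(x)=x$ for $\|x\|\ge1$ and $0\notin N(\mathcal H)$.*

**Proof.** We work in $\mathcal L=L^2(\mathbb R;\mathcal H)$, which is isometric to $\mathcal H$. Fix a linear isometry $J:\mathcal L\times\mathbb R\to\mathcal H$. Write $|x(t)|$ for pointwise norms and $\|x\|$ for $L^2$ norms. Put

$$n_x(t):=|x(t)|+\mathbf 1_{\{t<0\}},\qquad\rho_x(t):=\Big(\int_t^\infty n_x^2\Big)^{1/2}.$$

The function $\rho_x$ is continuous and nonincreasing, with limits $\infty$ and $0$, and $|\rho_x-\rho_y|\le\|x-y\|$. Each set $\{\rho_x<s\}$, $s>0$, is a half-line on which $n_x$ has norm $s$.

Let $\chi_1(\tau)=\min\{1,(3-\tau)_+\}$ and $\chi_2(\tau)=(1-\tau)_+$. For $s>0$, define

$$w(x,s):=\chi_1(\rho_x/s)\,x,\qquad a(x,s):=\frac{\sqrt6}s\,\chi_2(\rho_x/s)\,n_x,\qquad b(x,s):=J(w(x,s),s),$$

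$$U(x,s):=x-w(x,s)+a(x,s)\,b(x,s).$$

Here $a$ is a nonnegative scalar function of $t$, and $b$ is a vector in $\mathcal H$. We have $\|w\|\le3s$ and $s\le|b|\le\sqrt{10}\,s$. Since $(\rho_x^2)'=-n_x^2$,

$$\|a\|^2=6\int_0^1(1-\tau)^2\,2\tau\,d\tau=1.$$

Thus $\|U(x,s)-x\|\le7s$. We set $U(x,0)=x$.

We first check that $U$ is Lipschitz. Let $\chi$ be either cutoff function. Pointwise,

$$|\chi(\rho_x/s)x-\chi(\rho_y/s)y|\le|x-y|+|\chi(\rho_x/s)-\chi(\rho_y/s)|\min\{n_x,n_y\}.$$

The difference of the cutoffs is at most $\|x-y\|/s$. It vanishes outside the larger of the half-lines $\{\rho_x<3s\}$ and $\{\rho_y<3s\}$. So the left side has norm at most $4\|x-y\|$.

For $s<s'$, we have $|\chi(\rho_x/s)-\chi(\rho_x/s')|\le3(s'-s)/s'$, and this difference vanishes outside $\{\rho_x<3s'\}$. Hence $\chi(\rho_x/s)x$ is $9$-Lipschitz in $s$. Both estimates also hold for $\chi(\rho_x/s)n_x$.

It follows that $w$, $sa$ and $b$ are Lipschitz in $(x,s)$. Denoting values at $(x',s')$ by primes, we have

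$$\|ab-a'b'\|\le\sqrt{10}\,s\|a-a'\|+|b-b'|,\qquad s\|a-a'\|\le\|sa-s'a'\|+|s-s'|.$$

So there is an absolute constant $C$ such that

$$\|U(x,s)-U(x',s')\|\le C(\|x-x'\|+|s-s'|),\qquad s,s'\ge0.\tag{24}$$

We next prove that

$$\|x-y\|\le38\,\|U(x,s)-U(y,s)\|.\tag{25}$$

Fix $s>0$, omit it from the notation, and put $d=\|U(x)-U(y)\|$. By symmetry, assume that $\{\rho_x<s\}\subset\{\rho_y<s\}$. Then both $x-w(x)$ and $y-w(y)$ vanish wherever $a(x)\ne0$. Integrating $U(x)-U(y)$ against $a(x)$, we obtain

$$|b(x)-\tau b(y)|\le d,\qquad\tau:=\int a(x)a(y)\in[0,1].$$

Hence $\|w(x)-\tau w(y)\|\le d$ and $(1-\tau)s\le d$. It follows that

$$|b(x)-b(y)|=\|w(x)-w(y)\|\le4d,\qquad\|a(x)-a(y)\|^2\le2d/s.$$

If $\|x-y\|\le s$, then $\rho_x<2s$ on $\{\rho_y<s\}$. So $x-w(x)$ and $y-w(y)$ vanish on this half-line, while $a(x)$ and $a(y)$ vanish outside it. Therefore $\|(x-w(x))-(y-w(y))\|\le d$, and $\|x-y\|\le5d$.

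If $\|x-y\|>s$, the definition of $U$ gives

$$\|x-y\|\le9d+\sqrt{20ds}\le19d+s/2\le19d+\|x-y\|/2.$$

This proves (25).

Now put $s(x)=(1-\|x\|)_+/(76C)$ and $N(x)=U(x,s(x))$. By (24) and (25),

$$\tfrac1{76}\|x-y\|\le\|N(x)-N(y)\|\le(C+1)\|x-y\|.$$

If $\|x\|\ge1$, then $N(x)=x$. If $\|x\|<1$, the integral of $N(x)$ against $a(x,s(x))$ equals $b(x,s(x))\ne0$. Thus $N$ has no zero. ∎

**Theorem 10** *There is an absolute constant $\kappa_1$ with the following property. For every infinite-dimensional $\mathcal H$ and every $f$, there is a pair $(F,g)$ satisfying (2) and (3) with $M/\mu\le\kappa_1$, such that $F$ and $g$ are translations outside the unit ball and GVIP$(F,g,f)$ has no solution. Moreover, $\inf_x\|R_\alpha(x)\|>0$ for every $\alpha>0$.*

**Proof.** Choose $u_0$ and $v_0\in\partial f(u_0)$, for example $u_0=p_f^1(0)$ and $v_0=-u_0$. With $N$ from Lemma 9, put $g=N+u_0$ and $F=N-v_0$. Then (2) and (3) hold with absolute constants.

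A solution $x$ would satisfy $v_0-N(x)\in\partial f(u_0+N(x))$. Monotonicity of $\partial f$ would give $-\|N(x)\|^2\ge0$, which is impossible. Finally, the range of $R_\alpha$ is closed by Theorem 1, and it does not contain zero. ∎

For this pair, $T$ is a translate of $N$, so its range contains the exterior of a ball. By Theorem 1, condition (b) of Theorem 5 and condition (22) both hold. Furthermore, the mappings $x\mapsto U(x,ts(x))$, $t\in[0,1]$, join the identity to $N$ continuously in the supremum norm, with common bi-Lipschitz constants. Thus Theorem 5, Corollary 6 and Theorem 8 all fail for $\kappa=\kappa_1$. The threshold for passing from local to global solvability therefore lies in $[\sqrt2,\kappa_1]$, and the threshold for passing from asymptotic to exact solvability lies in $[2,\kappa_1]$. We have not determined their exact values.
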